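# HAMILTONIAN PATHS AND THE TRIANGLE-FREE PATTERNS OF RATIONAL DIRECT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abaffy and Spedicato observed that no explicit choice of parameters in the scaled ABS class makes all search vectors both $A$-conjugate and orthogonal. We ask which pairs of conjugate search vectors can be made orthogonal. Let a graph without triangles list the pairs that are exempted. For a general positive definite matrix and a general scalar product, we prove that rational operations can make all other pairs orthogonal if and only if the graph has a Hamiltonian path. Under these assumptions the tridiagonal form is the only attainable tree pattern. The same criterion governs triangle-free patterns of the triangular factor of a nonsymmetric system, when both the scaling vectors and the search vectors are orthogonal. The criterion for conjugate vectors fails if triangles or square roots are admitted. For the euclidean scalar product, algorithms of bounded length can give, for almost all matrices, $n-\lfloor n/q\rfloor$ mutually orthogonal conjugate vectors and no more. Here $q=2$ for rational operations, $q=3$ with square roots and $q=5$ with arbitrary radicals.

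*Key words and phrases:* Linear systems, ABS methods, conjugate directions, condensed forms, Hamiltonian paths, Coxeter groups.

## 1. Introduction

Extending the work of Abaffy *et al.* (1984), Abaffy and Spedicato (1990) defined the scaled ABS class of methods for the system

$$A^Tx=b,\qquad x,b\in\mathbb R^n. \tag{1.1}$$

For nonsingular $A$ and in exact arithmetic, a method of this class runs as follows.

(A) Choose a vector $x_1$ and a nonsingular matrix $H_1$, and perform (B) and (C) for $i=1,\dots,n$.

(B) Choose $v_i,z_i,w_i$ with $z_i^TH_iAv_i\neq0$ and $w_i^TH_iAv_i=1$.

(C) Put

$$p_i=H_i^Tz_i,\qquad x_{i+1}=x_i-\frac{v_i^T(A^Tx_i-b)}{v_i^TA^Tp_i}\,p_i,\qquad H_{i+1}=H_i-H_iAv_iw_i^TH_i. \tag{1.2}$$

The scaling vectors $V=(v_1,\dots,v_n)$ and the search vectors $P=(p_1,\dots,p_n)$ then satisfy

$$V^TA^TP=L, \tag{1.3}$$

with $L$ nonsingular and lower triangular. Two subclasses concern us.

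(i) In the generalized symmetric algorithm $z_i$ and $w_i$ are multiples of $Av_i$. If $H_1$ is symmetric positive definite, the search vectors are orthogonal in the scalar product given by $H_1^{-1}$.

(ii) If $A$ is symmetric positive definite and $v_i=p_i$, the search vectors are $A$-conjugate. The Hestenes-Stiefel method is of this kind.

Abaffy and Spedicato (1990, Section 4) point out that (i) and (ii) cannot be combined explicitly, because the search vectors would be eigenvectors. We study how much of the combination can be achieved. Let $G$ be a graph on the vertices $1,\dots,n$. Call a matrix *$G$-shaped* if its $(j,k)$ entry vanishes whenever $j\ne k$ and $jk$ is not an edge. Given symmetric positive definite $A$ and $B$, we look for a nonsingular $P$ such that

$$P^TAP\ \text{ is diagonal},\qquad P^TBP\ \text{ is $G$-shaped}. \tag{1.4}$$

For $B=H_1^{-1}$ the edges of $G$ are the pairs of search vectors that need not be orthogonal. For $B=AH_1A$ they are the terms allowed in the recurrence satisfied by the search vectors.

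Two facts are classical. The process of Lanczos (1950) solves (1.4) by rational operations when $G$ has a Hamiltonian path, that is, a path through all the vertices. No rational solution exists when $G$ is disconnected, since $\det(B-\lambda A)$ is irreducible in general. Many graphs lie between these cases, among them all trees other than the path. Tree patterns have as many zeros as the tridiagonal one and share several of its computational advantages (see Demmel and Gragg (1993)).

Our main result, Theorem 4.1, shows that for triangle-free graphs, rational operations and general $A$ and $B$, the Lanczos process already gives every attainable pattern. Theorem 5.1 is the corresponding result for the factor $L$ in (1.3). Section 6 treats $B=I$. There we obtain a weaker path condition, and the exact number of steps at which (i) and (ii) can be combined by an algorithm of bounded length, with or without radicals. The constructions are classical or simple variants of classical ones. What is new, as far as we know, is that they cannot be improved.

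The theorem of Faber and Manteuffel (1984) fixes the Krylov subspaces and asks which matrices admit a short recurrence, whereas here the basis is free. The closest work on arbitrary graphs seems to be that of Ayzenberg and Sorokin (2022). They determine the patterns within which an infinite process of QR type can diagonalize a matrix, rather than those which a finite process can reach. They, and Ayzenberg and Buchstaber (2022), use the topology of a complex of permutations attached to $G$, and the same permutations occur in our proof. We also use the Coxeter group of a graph, studied by Rowen *et al.* (2005), and a parity argument for quadratic forms that goes back to Springer (1955).

## 2. Rational methods and their graphs

We first recall that the ABS form places no restriction on $P$ and $V$ (see Abaffy and Spedicato (1989)).

**THEOREM 2.1.** *For any nonsingular $H_1$, every factorization (1.3) is generated by procedure (A)–(C), with $z_i=H_1^{-T}p_i$ and $w_i=z_i/L_{ii}$.*

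PROOF. Suppose that $H_i^Tz_k=p_k$ for $k\ge i$, as is the case for $i=1$. Then $z_i^TH_iAv_i=L_{ii}$, so the conditions in (B) hold. For $k>i$ we get $H_{i+1}^Tz_k=p_k-L_{ik}H_i^Tw_i=p_k$. ∎

A *rational algorithm* is a finite program using real constants, the four arithmetic operations and comparisons. Its running time need not be bounded. Auxiliary data, such as starting vectors, are counted among the constants.

Let $F$ be a field of characteristic zero. Let $A,B$ be symmetric matrices whose entries on and above the diagonal are independent indeterminates. We call $G$ *attainable over $F$* if (1.4) has a nonsingular solution with entries in the field $F(A,B)$ of rational functions.

**THEOREM 2.2.** (a) *If a rational algorithm solves (1.4) on a set of pairs $(A,B)$ of positive measure, then $G$ is attainable over $\mathbb R$.*

(b) *If $G$ has a Hamiltonian path, then $G$ is attainable over every $F$, and a rational algorithm solves (1.4) for all positive definite pairs.*

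PROOF. There are countably many finite sequences of outcomes of the comparisons, and for each of them the output is a fixed matrix of rational functions. One of these matrices solves (1.4) on a set which is not null. A rational function vanishing on such a set vanishes identically, and (a) follows.

For (b), number the vertices along the path and take any $p_1\neq0$. Obtain $p_{k+1}$ by making $A^{-1}Bp_k$ conjugate to $p_1,\dots,p_k$ with the Gram-Schmidt formula. If the result is zero, take instead any nonzero vector conjugate to $p_1,\dots,p_k$. Then $p_j^TBp_k=p_j^TA(A^{-1}Bp_k)=0$ for $j>k+1$. The divisors $p_k^TAp_k$ are positive for positive definite data. Over $\mathbb Q(A,B)$ they are nonzero, as one sees by evaluating them at such data. ∎

*Remark 1.* Conditions (1.4) are unaffected by scaling the columns of $P$. Square roots that serve only to normalize the columns therefore add no attainable graphs.

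*Remark 2.* A general $B$ is implicit in the usual methods for $B=I$. Suppose that a method starts from arbitrary independent vectors $U=(u_1,\dots,u_n)$, as the condensed form of Abaffy and Spedicato (1990, Theorem 3.2) does. Suppose that it uses only products by $A^{\pm1}$, euclidean scalar products, rational operations on scalars and linear combinations. Since $AU=U(U^TU)^{-1}(U^TAU)$, every computed vector is $Uc$ with $c$ rational in $U^TAU$ and $U^TU$. These two matrices range over all positive definite pairs. Hence, if the method solves (1.4) with $B=I$ for almost all $A$ and $U$, then $G$ is attainable.

## 3. The exchange graph of an orthogonal basis

The idea of the proof is to give the eigenvectors of the pair $(A,B)$ lengths of widely different orders of magnitude. Each search vector is then dominated by one eigenvector, and we follow how this assignment changes with the orders of magnitude.

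Let $\Phi$ be a field, let $\Phi[s]$ be the ring of polynomials in $s_1,\dots,s_n$, and put $S=\operatorname{diag}(s_1,\dots,s_n)$. A *weight* $\omega\in\mathbb R^n$ gives the monomial $s^\alpha$ the degree $\omega^T\alpha$. For $f\in\Phi[s]$, let $\deg_\omega f$ be the largest degree of a term of $f$, with $\deg_\omega0=-\infty$. Let $\hat f$ be the sum of the terms of that degree. For a nonzero vector $x\in\Phi[s]^n$ put

$$d_\omega(x)=\max_i\,(\omega_i+2\deg_\omega x_i), \tag{3.1}$$

and let $I_\omega(x)$ be the set of indices at which the maximum is reached.

Let $r(\omega)$ be the rank of the lattice $\Omega=\{\gamma\in\mathbb Z^n:\omega^T\gamma=0\}$. Say that $i$ and $h$ are in the same *$\omega$-class* if $e_i-e_h\in\Omega+2\mathbb Z^n$. This is an equivalence relation on $\{1,\dots,n\}$.

**THEOREM 3.1.** *Let $x,y\in\Phi[s]^n$ be nonzero.*

(a) *$I_{\omega'}(x)\subseteq I_\omega(x)$ for all $\omega'$ near $\omega$.*

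(b) *If $\sum_ic_is_ix_iy_i=0$ with $c_i\in\Phi$, then*

$$\sum_{i\in I_\omega(x)\cap I_\omega(y)}c_is_i\hat x_i\hat y_i=0. \tag{3.2}$$

(c) *$I_\omega(x)$ lies in one $\omega$-class, and there are at least $n-r(\omega)$ classes.*

PROOF. Statement (a) holds because the finite terms in (3.1) are continuous in $\omega$.

The product $s_ix_iy_i$ has degree at most $(d_\omega(x)+d_\omega(y))/2$, with equality exactly when $i\in I_\omega(x)\cap I_\omega(y)$. Collecting the terms of this degree gives (b).

If $i,h\in I_\omega(x)$, then $\omega_i+2\omega^T\alpha=\omega_h+2\omega^T\beta$ for some integer vectors $\alpha,\beta$, so $i$ and $h$ are in the same class. If there are $m$ classes, the differences $e_i-e_h$ within classes span modulo 2 a space of dimension $n-m$. This space lies in the reduction of $\Omega$ modulo 2, whose dimension is at most $r(\omega)$. ∎

Let $Y=(y_1,\dots,y_n)$ be a square matrix over $\Phi[s]$ without zero columns. Assume that $Y^TS\Theta Y$ is diagonal for some nonsingular diagonal $\Theta$ over $\Phi$. If $r(\omega)=0$, then by (c) each $I_\omega(y_j)$ consists of one index, which we call $\pi_\omega(j)$. By (b) these indices are distinct. Thus $\pi_\omega$ belongs to the symmetric group $\mathfrak S_n$.

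We say that $j$ and $k$ are *exchanged at $\omega$* if $r(\omega)=1$ and there are indices $i\ne h$ with the following property. Every neighbourhood of $\omega$ contains weights $\omega',\omega''$ with $r(\omega')=r(\omega'')=0$ and

$$\pi_{\omega'}(j)=\pi_{\omega''}(k)=i,\qquad \pi_{\omega'}(k)=\pi_{\omega''}(j)=h .$$

In that case (a) and (c) give

$$I_\omega(y_j)=I_\omega(y_k)=\{i,h\}. \tag{3.3}$$

The *exchange graph* $\Gamma(Y)$ has vertices $1,\dots,n$. Its edges are the pairs exchanged at some weight.

**THEOREM 3.2.** *Let $Y$ be as above. Let $\mathfrak S_n$ act on $\Phi[s]$ by ring automorphisms which map $\Phi$ onto itself and satisfy*

$$\sigma(s_i)=s_{\sigma(i)},\qquad \sigma(Y_{ij})=Y_{\sigma(i)j}. \tag{3.4}$$

*Then $\Gamma(Y)$ is connected, and it contains a triangle or a Hamiltonian path.*

PROOF. We may assume $n\ge2$. Let $N$ bound the total degrees of the entries of $Y$. Consider the hyperplanes $\omega^T\gamma=0$, where $\gamma$ runs over the nonzero integer vectors with $\|\gamma\|_\infty\le2N+1$. They divide $\mathbb R^n$ into open cones, called chambers, and faces of lower dimension. A face of codimension $c$ contains weights with $r(\omega)=c$, because it is not covered by countably many proper subspaces of its span.

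If $i\ne h$ and $s^\alpha,s^\beta$ occur in $Y$, the form $\omega^T(e_i+2\alpha-e_h-2\beta)$ has a constant nonzero sign on each chamber $K$. So $\pi_\omega$ takes a single value $\pi_K$ on $K$. By Theorem 3.1(a) and (c),

$$\pi_K(j)\text{ and }\pi_{K'}(j)\text{ are in the same }\omega\text{-class whenever }\omega\in\overline K\cap\overline{K'}. \tag{3.5}$$

Suppose that $K$ and $K'$ are adjacent, that is, share a face of codimension one. Take $\omega$ in that face with $r(\omega)=1$. All $\omega$-classes are singletons, except possibly one pair. Hence either $\pi_{K'}=\pi_K$, or $\pi_{K'}=\pi_K\circ(j\,k)$ for an edge $jk$ of $\Gamma(Y)$.

Let $\mathfrak S_n$ act on weights by $(\sigma\omega)_{\sigma(i)}=\omega_i$. This action permutes the chambers, and $\deg_{\sigma\omega}\sigma(f)=\deg_\omega f$. So (3.4) gives

$$\pi_{\sigma K}=\sigma\circ\pi_K. \tag{3.6}$$

Fix a chamber $K_0$ and write $\pi_0=\pi_{K_0}$. Any two chambers are joined by a *gallery*, a sequence of successively adjacent chambers. A gallery from $K_0$ to $\sigma K_0$ expresses $\pi_0^{-1}\sigma\pi_0$ as a product of transpositions along edges of $\Gamma(Y)$. These transpositions therefore generate $\mathfrak S_n$, and $\Gamma(Y)$ is connected.

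Assume from now on that $\Gamma(Y)$ has no triangle. Let $W$ be the Coxeter group with one generator $t_e$ for each edge $e$ of $\Gamma(Y)$ and with the relations

$$t_e^2=1,\qquad (t_et_f)^2=1\ \text{ if } e,f \text{ are disjoint},\qquad (t_et_f)^3=1\ \text{ if } e,f\text{ share one vertex}.$$

Sending $t_{jk}$ to $(j\,k)$ defines a homomorphism $\varphi:W\to\mathfrak S_n$. It is injective on any subgroup generated by at most two of the $t_e$. Indeed, two distinct generators give a group of order at most 4 or 6, whose image has order 4 or 6 respectively.

Label the passage from $K$ to an adjacent chamber $K'$ by $1$ if $\pi_{K'}=\pi_K$, and by $t_{jk}$ if $\pi_{K'}=\pi_K\circ(j\,k)$. Label a gallery by the product, from left to right, of the labels of its passages. The label of a gallery from $K$ to $K'$ is mapped by $\varphi$ to $\pi_K^{-1}\pi_{K'}$.

We claim that every closed gallery has label 1. Consider first the gallery which goes once around a face of codimension two, and take $\omega$ in that face with $r(\omega)=2$. Apart from singletons, the $\omega$-classes consist of one triple or of at most two pairs. By (3.5), their inverse images under $\pi_K$ are the same sets of vertices for every chamber $K$ of the gallery. Each edge occurring in a label lies within one of these sets. Since there is no triangle, at most two different edges occur. The label of the gallery thus lies in a subgroup on which $\varphi$ is injective. Its image is the identity, so the label is 1.

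The chambers and the faces of codimension one and two correspond to the vertices, edges and two-dimensional faces of a convex polytope, the zonotope $\sum_\gamma[-\gamma,\gamma]$ (Ziegler (1995), Section 7.3). The union of the faces of dimension at most two of a convex polytope is simply connected. Hence every closed gallery can be reduced to the trivial one by inserting and deleting immediate returns and circuits around faces of codimension two. These operations do not change the label, which proves the claim.

All galleries from $K$ to $K'$ therefore have the same label $g(K,K')$. By (3.6), $g(\sigma K,\sigma K')=g(K,K')$. Putting $\rho(\sigma)=g(K_0,\sigma K_0)$, we obtain

$$\rho(\sigma\tau)=g(K_0,\sigma K_0)\,g(\sigma K_0,\sigma\tau K_0)=\rho(\sigma)\rho(\tau),\qquad \varphi(\rho(\sigma))=\pi_0^{-1}\sigma\pi_0 .$$

So $\rho(\mathfrak S_n)$ is a finite subgroup of $W$ which $\varphi$ maps onto $\mathfrak S_n$.

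We now use three standard facts on finitely generated Coxeter groups (see Björner and Brenti (2005)).

(i) The subgroup $W_J$ generated by a subset $J$ of the generators is the Coxeter group defined by the relations among them.

(ii) By a theorem of Tits, every finite subgroup is conjugate to a subgroup of a finite $W_J$.

(iii) If $W_J$ is finite, its diagram, which joins the noncommuting generators, has no cycle.

By (ii) there is a set $J$ of edges with $W_J$ finite and $\varphi(W_J)=\mathfrak S_n$. The latter equality means that $J$ connects all the vertices. Three edges of $J$ at one vertex would give a cycle in the diagram, and so would a cycle in $J$. By (i) and (iii), $J$ is therefore a spanning tree with all degrees at most two, that is, a Hamiltonian path. ∎

## 4. Generating A-conjugate search vectors with a given graph

**THEOREM 4.1.** *A graph attainable over a field $F$ of characteristic zero is connected, and it contains a triangle or a Hamiltonian path. Consequently a triangle-free graph is attainable if and only if it has a Hamiltonian path. If a triangle-free graph has no such path, every rational algorithm fails to solve (1.4) for almost all pairs $(A,B)$.*

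PROOF. By Theorem 2.2 only the first statement needs proof. Let $P$ solve (1.4) over $F(A,B)$, and scale it so that its entries are polynomials. Let $X$ be a square matrix of new indeterminates, let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ consist of further indeterminates, and substitute

$$A=X^TSX,\qquad B=X^TS\Lambda X. \tag{4.1}$$

Every real positive definite pair has this form. So the substitution annihilates no nonzero polynomial over $\mathbb Q$. Expanding coefficients in a basis of $F$ over $\mathbb Q$, we see that the same holds over $F$. Thus $P$ remains nonsingular.

Put $\Phi=F(X,\Lambda)$ and $Y=XP$. Then $Y^TSY$ is diagonal and $Y^TS\Lambda Y$ is $G$-shaped. Let $\mathfrak S_n$ permute simultaneously the $s_i$, the $\lambda_i$ and the rows of $X$. This fixes $A$ and $B$, hence also $P$, and so (3.4) holds. By Theorem 3.2 it suffices to show that every edge $jk$ of $\Gamma(Y)$ is an edge of $G$.

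If it is not, then $y_j^TSy_k=y_j^TS\Lambda y_k=0$. Take $\omega,i,h$ as in (3.3). We have $y_j^TS(\Lambda-\lambda_hI)y_k=0$, and (3.2) becomes

$$(\lambda_i-\lambda_h)\,s_i\,\hat Y_{ij}\hat Y_{ik}=0 .$$

This is impossible, because no factor vanishes. ∎

The Hestenes-Stiefel method can now be characterized by the number of terms in its recurrence, without assuming that the search vectors span Krylov subspaces. For any $A$-conjugate basis,

$$A^{-1}Bp_k=\sum_{j=1}^n\frac{p_j^TBp_k}{p_j^TAp_j}\,p_j. \tag{4.2}$$

**THEOREM 4.2.** *Let $P$ be nonsingular over $\mathbb R(A,B)$, with $P^TAP$ diagonal. Then $p_j^TBp_k\ne0$ for at least $n-1$ pairs $j<k$. If there are exactly $n-1$ such pairs, then up to order and scaling the $p_j$ are the Lanczos vectors of Theorem 2.2(b) for some first vector. When $B=AH_1A$, they are then the search vectors of the Hestenes-Stiefel method with preconditioner $H_1$ and that first vector.*

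PROOF. The graph formed by these pairs is attainable, hence connected. If it has $n-1$ edges it is a tree, and by Theorem 4.1 it is a path. Number the vectors along it. By (4.2), the vectors $p_1,\dots,p_k$ span the same space as $p_1,A^{-1}Bp_1,\dots,(A^{-1}B)^{k-1}p_1$. Together with conjugacy, this determines them up to scaling. For $B=AH_1A$ these spaces are the Krylov subspaces of $H_1A$. ∎

*Remark 3.* The Hamiltonian path problem is NP-complete for grid graphs (Itai *et al.* (1982)), which have no triangles. Deciding whether a given triangle-free pattern is attainable is therefore NP-complete.

We next show that the criterion depends on the absence of triangles, on rationality, and on the choice $V=P$. The *fork* on $n\ge4$ vertices is the tree consisting of the path $2,3,\dots,n$ and the edge $13$. The *star* joins vertex $n$ to all the others. Neither has a Hamiltonian path.

**THEOREM 4.3.** (a) *Some graph on seven vertices is attainable and has no Hamiltonian path.*

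(b) *For the fork, (1.4) can be solved with rational operations and one square root.*

(c) *For the star, there are $V,P$ over $\mathbb Q(A,B)$ with $V^TAP=I$ and $V^TBP$ $G$-shaped.*

PROOF. For (a), start from a conjugate basis for which $T=P^TBP$ is tridiagonal. Replace $p_3$ by $p_3'=T_{45}p_3-T_{43}p_5$, which is nonzero by Theorem 4.2 and satisfies $p_4^TBp_3'=0$. Replace $p_5$ by a nonzero vector of $\operatorname{span}(p_3,p_5)$ conjugate to $p_3'$. The new basis solves (1.4) for the graph with edges $12,23,25,35,36,45,56,67$. The three vertices $1,4,7$ have degree one, so there is no Hamiltonian path.

For (b), start again from a tridiagonal form. Replace $p_1,p_2$ by conjugate eigenvectors of the pair $(A,B)$ restricted to their span.

For (c), put $M=A^{-1}B$. The vectors $e_1,Me_1,\dots,M^{n-1}e_1$ are independent, since this is so when $A=I$ and $B$ is unreduced tridiagonal. Let $f(\xi)=\prod_{j<n}(\xi-j)$ and $f_j(\xi)=f(\xi)/(\xi-j)$. The vectors $p_j=f_j(M)e_1$, $j<n$, and $p_n=f(M)e_1$ form a basis, and $Mp_j=jp_j+p_n$ for $j<n$. With $V^T=(AP)^{-1}$, the matrix $V^TBP=P^{-1}MP$ has the required shape. ∎

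The matrix in (c) is an arrowhead companion matrix, of the kind considered by Fiedler (1990). Thus conjugate pairs in the sense of Hegedus and Bodocs (1982) reach rationally a pattern which a single conjugate sequence cannot reach.

*Remark 4.* The fork can also be obtained by adjoining one eigenvalue: take an eigenvector as $p_1$ and apply the Lanczos process in its conjugate complement. For odd $n$, problem (1.4) thus has solutions over extensions of the coprime degrees $2$ and $n$, but no rational solution. Theorem 4.1 therefore cannot be proved by the usual method of finding a prime that divides the degree of every field containing a solution.

## 5. Patterns of the triangular factor

Now let $A$ be nonsymmetric. We require the search vectors to be orthogonal for a scalar product $B$, as in the generalized symmetric algorithm with $H_1=B^{-1}$. We also require the scaling vectors to be orthogonal for a scalar product $C$. The question is how sparse the factor $L$ can be.

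**THEOREM 5.1.** *Let $G$ be triangle-free and let $F$ have characteristic zero. Let $A$ be a square matrix, and $B,C$ symmetric matrices, of independent indeterminates. There are nonsingular $P,V$ over $F(A,B,C)$ such that $P^TBP$ and $V^TCV$ are diagonal, and $L=V^TA^TP$ is lower triangular and $G$-shaped, if and only if $G$ has a Hamiltonian path.*

PROOF. Suppose that $P,V$ exist, and scale them to be polynomial. With a further square matrix $Z$ of indeterminates, substitute

$$A^T=Z^TSX,\qquad B=X^TSX,\qquad C=Z^TS\Lambda Z. \tag{5.1}$$

Every real triple with $A$ nonsingular and $B,C$ positive definite has this form. Indeed, if $C^{-1/2}A^TB^{-1/2}=Q_1\Sigma Q_2^T$ is a singular value decomposition, take $S=I$, $X=Q_2^TB^{1/2}$, $Z=\Sigma Q_1^TC^{1/2}$ and $\Lambda=\Sigma^{-2}$. As before, $P$ and $V$ remain nonsingular.

Put $\Phi=F(X,Z,\Lambda)$, $Y=XP$ and $U=ZV$. Then $Y^TSY$ and $U^TS\Lambda U$ are diagonal, and $L=U^TSY$. Let $\mathfrak S_n$ also permute the rows of $Z$. Theorem 3.2 applies to $Y$, and it suffices to prove $\Gamma(Y)\subseteq G$.

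For $r(\omega)=0$, let $\pi_\omega$ and $\pi'_\omega$ be the permutations associated with $Y$ and $U$. If $\pi'_\omega(j)=\pi_\omega(k)$, then $L_{jk}\neq0$ by Theorem 3.1(b), and so $j\ge k$. A permutation which decreases no index is the identity, hence $\pi'_\omega=\pi_\omega$.

It follows that a pair $jk$ exchanged at $\omega$ for $Y$ is also exchanged there for $U$, with the same indices $i,h$. By (3.3), the set $I_\omega$ equals $\{i,h\}$ for each of the columns $y_j,y_k,u_j,u_k$. For any of these columns $x$, put $\tilde x=(\hat x_i,\hat x_h)$. Both entries are nonzero. Give the plane over $\Phi(s)$ the nondegenerate form $\langle\cdot,\cdot\rangle$ with matrix $\operatorname{diag}(s_i,s_h)$.

If $jk$ is not an edge of $G$, then $L_{jk}=L_{kj}=0$, and (3.2) gives

$$\langle\tilde y_j,\tilde y_k\rangle=\langle\tilde u_j,\tilde y_k\rangle=\langle\tilde u_k,\tilde y_j\rangle=0 .$$

So $\tilde u_j$ is a multiple of $\tilde y_j$, and $\tilde u_k$ is a multiple of $\tilde y_k$. Hence $\langle\tilde u_j,\tilde u_k\rangle=0$. Applying (3.2) to $u_j^TS\Lambda u_k=0$ and subtracting $\lambda_h\langle\tilde u_j,\tilde u_k\rangle$, we get $(\lambda_i-\lambda_h)s_i\hat U_{ij}\hat U_{ik}=0$. This is a contradiction.

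Conversely, renumber the vertices along a Hamiltonian path. For each $i<n$, one of the positions $(i+1,i)$ and $(i,i+1)$ was below the diagonal in the original numbering. Call that position allowed. We work over $\mathbb Q(A,B,C)$, where no nonzero vector is orthogonal to itself for $B$ or $C$.

We prove the following by induction on the dimension. Let $\beta(v,p)$ be a nondegenerate pairing of two spaces with such scalar products, and let a nonzero $p_1$ or a nonzero $v_1$ be given. Then there are orthogonal bases, containing the given vector in the first place, for which $\beta(v_j,p_k)$ vanishes outside the diagonal and the allowed positions. The theorem follows on taking $\beta(v,p)=v^TA^Tp$.

Dimension one is trivial. By symmetry we may suppose that $(2,1)$ is allowed. Choose the missing one of $p_1,v_1$ so that $\beta(v_1,\cdot)$ is the scalar product with $p_1$. Then $\beta(v_1,\cdot)$ vanishes on $p_1^\perp$, and so $\beta$ is nondegenerate on $v_1^\perp\times p_1^\perp$. Let $v_2\in v_1^\perp$ represent the functional $\beta(\cdot,p_1)$ on $v_1^\perp$. If that functional is zero, take any nonzero $v_2\in v_1^\perp$. Apply the induction hypothesis to $v_1^\perp\times p_1^\perp$ with $v_2$ given. For $j>2$ the vector $v_j$ is orthogonal to $v_2$, so $\beta(v_j,p_1)=0$, as required. ∎

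*Remark 5.* The path $1,2,\dots,n$ gives the bidiagonal form of Golub and Kahan (1965). Other paths give zigzag variants, built with inverse powers as in the extended Krylov subspaces of Druskin and Knizhnerman (1998). In the setting of Theorem 5.1 there are no other tree patterns.

## 6. The euclidean scalar product

For $B=I$, Theorem 4.1 applies to the methods of Remark 2. For formulas which may use the individual entries of $A$ in any way, we obtain a path through half of the vertices.

**THEOREM 6.1.** *Let $G$ be triangle-free. If (1.4) with $B=I$ has a nonsingular solution over $\mathbb R(A)$, then $G$ contains a path with $m=\lceil n/2\rceil$ vertices.*

PROOF. Take symmetric matrices $A',B'$ of order $m$, a symmetric matrix $A''$ of order $n-m$, an $m\times(n-m)$ matrix $E$ and a scalar $t$, all consisting of independent indeterminates.

Over $\mathbb C(A',B',A'',E)$, no nonzero vector is conjugate to itself for $A'$ or $A''$. Indeed, by the $LDL^T$ factorization each of these forms becomes $\operatorname{diag}(s_i)$ after a change of basis and of indeterminates. Theorem 3.1(b), with $x=y$ and $r(\omega)=0$, then applies. Consequently nonzero mutually conjugate vectors are independent.

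For some nonzero $c\in\mathbb C(B')$, the matrix $cB'$ is congruent to $\operatorname{diag}(1,d_2,\dots,d_m)$. Each $d_j$ is the sum of the squares of $(d_j+1)/2$ and $\sqrt{-1}\,(d_j-1)/2$. Since $2m-1\le n$, there is an $n\times m$ matrix $N_1$ over $\mathbb C(B')$ with $N_1^TN_1=cB'$. Complete it to a nonsingular matrix $(N_1,N_2)$ over the same field, and put

$$N=(N_1,\;N_1E+N_2),\qquad A=N^{-T}\operatorname{diag}(tA',A'')\,N^{-1}.$$

For fixed $B'$ and $t$, block elimination recovers $A',E,A''$ rationally from $A$. So the entries of $A$ on and above the diagonal are algebraically independent, and they may be substituted into $P$.

Split the columns of $N^{-1}P$ as $y_j=(y_j',y_j'')$. Scale each of them to be polynomial in $t$ and nonzero at $t=0$. For $j\ne k$,

$$t\,y_j'^TA'y_k'+y_j''^TA''y_k''=0. \tag{6.1}$$

The vectors $y_j''(0)$ are thus $A''$-conjugate, and at most $n-m$ of them are nonzero. Choose a set $J$ of $m$ indices with $y_j''(0)=0$. For $j\in J$ the vectors $y_j'(0)$ are nonzero. Dividing (6.1) by $t$ and setting $t=0$ shows that they are $A'$-conjugate.

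If $j,k\in J$ are distinct and not adjacent, then $y_j^TN^TNy_k=0$. At $t=0$ this gives $y_j'(0)^TB'y_k'(0)=0$. The subgraph induced on $J$ is therefore attainable over $\mathbb C(A'',E)$. By Theorem 4.1 it has a Hamiltonian path. ∎

Finally we admit radicals. An algorithm has *bounded length* if its number of operations is bounded in terms of $n$. We consider three types:

(i) rational algorithms, for which we put $q=2$;

(ii) algorithms which may also extract square roots, for which $q=3$;

(iii) algorithms which may also extract principal roots, of any orders fixed in the program, of complex numbers stored as pairs of reals, for which $q=5$.

**THEOREM 6.2.** *For each of the three types, the largest $k$ such that an algorithm of bounded length finds, for almost all positive definite $A$, $k$ nonzero real vectors which are mutually orthogonal and $A$-conjugate, is*

$$k=n-\lfloor n/q\rfloor. \tag{6.2}$$

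PROOF. Use Theorem 2.2(b), with the pair $(I,A)$, to find an orthogonal basis in which $A$ is tridiagonal. Discard the vectors numbered $q,2q,\dots$. The others fall into groups of at most $q-1$ consecutive vectors, and vectors from different groups are orthogonal and conjugate. In each group solve the eigenvalue problem. Its order is at most 1, 2 or 4 respectively, so the permitted operations suffice. This attains (6.2).

Now put $m=\lfloor n/q\rfloor$ and suppose that an algorithm achieves $k>n-m$. Then $m\ge1$. Let $M$ be a real positive definite matrix of order $q$ whose entries on and above the diagonal are algebraically independent over the field generated by the constants of the algorithm. Let $F$ be generated by those constants and the entries of $M$.

The characteristic polynomial of $M$ has Galois group $\mathfrak S_q$ over $F$. To see this, write a generic symmetric matrix as $Q\Lambda Q^T$, with $Q$ a generic rotation. Permuting the eigenvalues and the columns of $Q$, with one change of sign if needed, is a field automorphism which fixes the matrix.

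Let $A_0=\operatorname{diag}(M,\dots,M,I)$, with $m$ copies of $M$. The positive definite matrices on which the algorithm fails form a semialgebraic null set, so they lie in a hypersurface. Hence there is a rational symmetric $E$ such that the algorithm succeeds on $A(t)=A_0+tE$ for all small $t>0$. For small $t$ the outcomes of all comparisons are constant, and every computed quantity is given by a Puiseux series in $t$.

The Rayleigh quotients $\mu_1(t)\le\dots\le\mu_k(t)$ of the output vectors are the eigenvalues of the compression of $A(t)$ to their span. Let $\theta$ be an eigenvalue of $M$. Among the ordered eigenvalues $\nu_j(t)$ of $A(t)$, some $m$ consecutive ones $\nu_a,\dots,\nu_{a+m-1}$ tend to $\theta$. We have $a\le n-m+1\le k$, and Cauchy's interlacing theorem gives

$$\nu_a\le\mu_a\le\nu_{a+n-k}\le\nu_{a+m-1}.$$

Thus $\mu_a(t)\to\theta$.

For a field of Puiseux series, the limits at $t=0$ of its bounded elements form its residue field. The residue field of $F(t)$ is $F$. In a Galois extension of prime degree $p$, the residue extension is Galois of degree $1$ or $p$, since we are in characteristic zero (Neukirch (1999), Chapter II, Proposition 9.9).

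In case (i), $\mu_a\in F(t)$, so $\theta\in F$. In case (ii), $\mu_a$ lies in a tower of quadratic extensions of $F(t)$, so $\theta$ lies in such a tower over $F$. In case (iii), adjoin first $\sqrt{-1}$ and the necessary roots of unity, and then each extracted root together with its complex conjugate. This places $\mu_a$ in a tower of Galois extensions of prime degree, so $\theta$ lies in a solvable extension of $F$. These conclusions contradict the Galois groups $\mathfrak S_2$, $\mathfrak S_3$ and $\mathfrak S_5$ respectively. ∎

*Remark 6.* Take $H_1=I$, $v_i=p_i$ and $w_i$ proportional to $Ap_i$. Then $H_i$ is the orthogonal projector onto $\operatorname{span}(p_i,\dots,p_n)$, and $H_iAp_i$ is a nonzero vector of this space orthogonal to $p_{i+1},\dots,p_n$. The relation $H_iAp_i=\eta_ip_i$, which Abaffy and Spedicato needed at every step, therefore holds exactly when $p_i$ is orthogonal to all later search vectors. The steps at which it holds have mutually orthogonal search vectors. Conversely, the vectors of Theorem 6.2 can be completed to a conjugate basis and placed last, with $z_i=p_i$. So (6.2) is the exact number of steps at which an algorithm of bounded length can enforce this relation for almost all $A$.

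*Remark 7.* An orthogonal reduction to arrowhead form provides $n-1$ mutually orthogonal conjugate vectors. For $n\ge10$, no algorithm of bounded length achieves it for almost all $A$, even with radicals.

## 7. Final remarks and open questions

For general scalar products and rational operations, the free parameters of the scaled ABS class produce no triangle-free pattern beyond those given by processes of Lanczos or Golub-Kahan type. For the euclidean scalar product and algorithms of bounded length, the best proportion of mutually orthogonal conjugate vectors tends to $1/2$, $2/3$ or $4/5$, according to the roots allowed.

Three questions remain open. The first is to characterize the attainable graphs which contain triangles; Theorem 4.3(a) shows that a different criterion is needed. The second is whether the path in Theorem 6.1 can always be taken through all the vertices, which we do not know even for the fork with five vertices. The third is to determine the trees that can be reached with square roots or with arbitrary radicals.

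## REFERENCES

Abaffy, J. and Spedicato, E. (1989). *ABS Projection Algorithms: Mathematical Techniques for Linear and Nonlinear Equations*, Ellis Horwood.

Abaffy, J. and Spedicato, E. (1990). A class of scaled direct methods for linear systems, *Ann. Inst. Statist. Math.*, **42**, 187–201.

Abaffy, J., Broyden, C. G. and Spedicato, E. (1984). A class of direct methods for linear systems, *Numer. Math.*, **45**, 361–376.

Ayzenberg, A. and Buchstaber, V. (2022). Cluster-permutohedra and submanifolds of flag varieties with torus actions, arXiv:2203.14133.

Ayzenberg, A. and Sorokin, K. (2022). Topological approach to diagonalization algorithms, arXiv:2204.06111.

Björner, A. and Brenti, F. (2005). *Combinatorics of Coxeter Groups*, Springer.

Demmel, J. W. and Gragg, W. (1993). On computing accurate singular values and eigenvalues of matrices with acyclic graphs, *Linear Algebra Appl.*, **185**, 203–217.

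Druskin, V. and Knizhnerman, L. (1998). Extended Krylov subspaces: approximation of the matrix square root and related functions, *SIAM J. Matrix Anal. Appl.*, **19**, 755–771.

Faber, V. and Manteuffel, T. (1984). Necessary and sufficient conditions for the existence of a conjugate gradient method, *SIAM J. Numer. Anal.*, **21**, 352–362.

Fiedler, M. (1990). Expressing a polynomial as the characteristic polynomial of a symmetric matrix, *Linear Algebra Appl.*, **141**, 265–270.

Golub, G. and Kahan, W. (1965). Calculating the singular values and pseudo-inverse of a matrix, *J. SIAM Ser. B Numer. Anal.*, **2**, 205–224.

Hegedus, C. and Bodocs, L. (1982). General recursions for $A$-conjugate pairs, Report KFKI 56/82, Central Res. Inst. for Physics, Budapest.

Itai, A., Papadimitriou, C. H. and Szwarcfiter, J. L. (1982). Hamilton paths in grid graphs, *SIAM J. Comput.*, **11**, 676–686.

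Lanczos, C. (1950). An iteration method for the solution of the eigenvalue problem of linear differential and integral operators, *J. Res. Nat. Bur. Standards*, **45**, 255–282.

Neukirch, J. (1999). *Algebraic Number Theory*, Springer.

Rowen, L., Teicher, M. and Vishne, U. (2005). Coxeter covers of the symmetric groups, *J. Group Theory*, **8**, 139–169.

Springer, T. A. (1955). Quadratic forms over fields with a discrete valuation I, *Indag. Math.*, **17**, 352–362.

Ziegler, G. M. (1995). *Lectures on Polytopes*, Springer.
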